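\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\expit}{{\rm expit}}
\newcommand{\Bsc}{\mathcal B}
\newcommand{\risk}{\mathfrak R_n}
\newcommand{\rcf}{\rho_{\rm cf}}
\newcommand{\rnc}{\rho_{\rm nc}}
\newcommand{\Pcon}{\mathcal P_{\rm con}}
\newcommand{\Ppro}{\mathcal P_{\rm pro}}
\newcommand{\XX}{\mathbf X}

\begin{document}

\title{A Note on Sharp Smoothness Conditions for the\\ Logistic Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how smooth the nuisance functions of a logistic partially linear model must be for the conditional log odds ratio to be estimable at rate $n^{-1/2}$. The exposure is bounded and satisfies positivity, the baseline log odds is $s$-H\"older, and the $d$ covariates have an unknown density on the unit cube that is only assumed to be bounded above. If the mean exposure among controls is $s'$-H\"older, the parametric rate is attainable exactly when $s+s'\ge d/2$, and we find the minimax exponent for all $s$, $s'$ and $d$.

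If instead the ordinary propensity score is $s'$-H\"older or known ($s'=\infty$), and the log odds ratio is bounded away from zero, the answer depends on the number $K$ of exposure levels. The parametric rate is then attainable exactly when $s+s'\ge d/2$ and $s\ge d/(4\lfloor K/2\rfloor)$. A randomized trial therefore needs $s\ge d/4$ with two or three arms, $s\ge d/8$ with four or five, and only $s>0$ with a continuous dose. Below the threshold, we find the minimax exponent for trials when $K$ is even or $s\le1$. We also find it for observational studies under one further condition, which always holds for a binary exposure. The estimators are explicit matched-set equations.
\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent copies of $(Y,A,X)$, with a binary outcome $Y$, a real exposure $A$ and covariates $X\in[0,1]^d$, and that
\begin{equation}\label{model}
{\rm P}(Y=1\mid A,X)=\expit\{\beta_0A+r_0(X)\}.
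\end{equation}
The target is the conditional log odds ratio $\beta_0$, and $r_0$ is unknown. We ask for the weakest H\"older conditions under which $\beta_0$ can be estimated at rate $n^{-1/2}$, and for the best rate when they fail.

The classical approach smooths $r_0$ (Severini and Staniswalis, 1994). Doubly robust methods add a model for the exposure. With the logit link, this model cannot be one for $\E(A\mid X)$, as it can with the identity and log links (Robins and Rotnitzky, 2001; Tchetgen Tchetgen et al., 2010). Chen (2007) therefore models the law of $A$ among controls, and Tan (2019) needs only the control mean $m_0(x)=\E(A\mid Y=0,X=x)$. Liu (2020) and Liu et al.\ (2021) extend Tan's equation to sparse regression and machine learning. They ask for both nuisance errors to be $o_p(n^{-1/4})$, which over H\"older classes requires both smoothness indices to exceed $d/2$.

This leaves two questions. The first is how much smoothness is really needed. The second is what the ordinary propensity score is worth: a randomized trial supplies it, but methods built on $m_0$ do not exploit it (Vansteelandt and Dukes, 2022). For functionals with a product bias, the threshold is that the two indices sum to $d/2$ (Robins et al., 2008, 2009). In a trial with $\beta_0\neq0$, $m_0$ is only as smooth as $r_0$, which suggests a barrier at $d/4$. We show that this barrier holds for two or three arms and fails from four arms on.

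Throughout, the exposure is bounded and satisfies positivity, the covariate density is unknown and bounded above, and $r_0$ is $s$-H\"older. Write $\bar s=\min(s,1)$, and likewise for other indices, and put
\[
\rho(S,T)=\min\Big\{\frac12,\ \frac{S+T}{d+2T}\Big\}.
\]
Note that $\rho(S,T)=1/2$ exactly when $S\ge d/2$.

In the first setting, $m_0$ is $s'$-H\"older. Theorem~\ref{thm:con} shows that the minimax error is $n^{-\rcf+o(1)}$, with the \emph{confounding} exponent
\[
\rcf=\rho(s+s',\ \bar s+\bar s').
\]

In the second setting, the propensity score is $s'$-H\"older or known, $A$ has $K$ levels, and $\beta_0$ is bounded away from zero. A \emph{non-collapsibility} exponent now appears:
\[
\rnc=\rho(Ls,\ L\bar s),\qquad L=2\lfloor K/2\rfloor .
\]
Theorem~\ref{thm:pro} shows that the parametric rate is attainable exactly when both exponents equal $1/2$. It also identifies their minimum as the minimax exponent under two side conditions. These hold for every binary exposure, and for every trial with $K$ even or $s\le1$.

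Our estimating equations descend from conditional logistic regression and from difference-based estimation (Honor\'e and Powell, 2005; Wang et al., 2011; Shen et al., 2020). The new step is an exposure weight, built from an orthogonal polynomial, that makes the bias an exact $L$th power of a local contrast of $e^{r_0}$. It is related to functional differencing (Bonhomme, 2012) and to higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024, 2026; Jin et al., 2025). However, a plug-in score whose bias is the $L$th power of the error in $r_0$ would need $s>d/(2L-2)$. Our equation does not estimate $r_0$, and it reaches the necessary value $d/(2L)$.

Matching at two scales, and the exponent $2(s+1)/(d+4)$ that arises when $s=s'>1$, come from work on variance estimation by Dobriban et al.\ (2026). Randomizing the covariate density in a lower bound goes back at least to Aronow and Lopatto (2026). We recall that this exponent has since been shown to be sharp for variance estimation, and we claim no priority for its form. These two preprints are cited from memory, and no proof relies on them. Our lower bound also uses the duality between moment matching and approximation (Lepski et al., 1999).

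\section{Preliminary constructions}\label{sec:prelim}

For $\sigma>0$, let $\|g\|_\sigma$ be the H\"older norm on $[0,1]^d$. It bounds the derivatives up to order $\lceil\sigma\rceil-1$ and the $(\sigma-\lceil\sigma\rceil+1)$-H\"older constants of the highest ones. Let $\nu$ be a known probability measure whose support is compact and has $K\in\{2,3,\dots,\infty\}$ points, and let $a_*$ be the largest $|a|$ in the support. Fix a nondegenerate compact interval $\Bsc$ and constants
\[
\bar f>1,\qquad 0<\underline\pi<1,\qquad B>1+\big(1+\max_{b\in\Bsc}|b|\big)a_* .
\]
We always assume (\ref{model}), that $\beta_0\in\Bsc$, that $\|r_0\|_s\le B$, and that $X$ has a density bounded by $\bar f$. The two classes of laws differ as follows.
\begin{itemize}
\item In $\Pcon$, the law of $A$ given $X$ and $Y=0$ has a $\nu$-density of at least $\underline\pi$, and $\|m_0\|_{s'}\le B$.
\item In $\Ppro$, the law of $A$ given $X=x$ has a $\nu$-density $\pi(a\mid x)\ge\underline\pi$, and $\|\pi(a\mid\cdot)\|_{s'}\le B$ for every $a$. The value $s'=\infty$ denotes a randomized trial, $\pi\equiv1$.
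\end{itemize}
The minimax error of a class is
\[
\risk(\mathcal P)=\inf\Big\{\epsilon:\ \inf_{\widehat\beta}\sup_{{\rm P}\in\mathcal P}{\rm P}(|\widehat\beta-\beta_0|>\epsilon)\le1/4\Big\}.
\]
Constants $c,C>0$ do not depend on $n$ or on the law, and stochastic orders are uniform over the class.

\paragraph{Matched sets.} Fix a target exponent $\varrho\in(0,1/2]$ and put
\[
H=1/\lceil n^{1/d}\rceil,\qquad N=\lceil n^{(1-2\varrho)/d}\rceil,\qquad \delta(\sigma)=H^\sigma N^{-\bar\sigma}.
\]
These choices give
\begin{equation}\label{tune}
H^SN^{-T}\le n^{-\varrho}\quad\text{whenever}\quad\varrho\le\rho(S,T).
\end{equation}
Divide $[0,1]^d$ into cubes of side $H$, and each cube into $N^d$ equal subcubes.

Choose an integer $k_0$ such that $k_0+1$ is at least $s$, and at least $s'$ if $s'$ is finite. Let $J$ be the dimension of the space of polynomials of degree at most $k_0$. Call $J$ points of a cube a \emph{frame} if their Vandermonde determinant, after rescaling the cube to unit size, is at least $c_0$ in absolute value. A frame defines a polynomial interpolation operator $\mathcal Ig=\sum_j\lambda_j(\cdot)g(X_j)$. By Cramer's rule, $|\lambda_j|\le C$ and $|\nabla\lambda_j|\le C/H$ on the cube.

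Fix an integer $J'\ge0$. In each cube, take the first $2+J(1+J')$ observations, if there are that many. They form a \emph{matched set} if the first two share a subcube and each following block of $J$ is a frame. The pair and the first frame are the \emph{core}, relabelled $1,\dots,J+2$. The other $J'$ frames are \emph{spare}. Using the first frame, set
\[
w_1=1,\qquad w_2=-1,\qquad w_i=\lambda_i(X_2)-\lambda_i(X_1)\quad(i\ge3).
\]
Then $\sum_iw_i=0$, and $|w_i|\le C/N$ for $i\ge3$.

\begin{prop}\label{prop:sets}
If $c_0$ is small enough, the number $G$ of matched sets is at least $cn^{2\varrho}$ with probability tending to one. If $\|g\|_\sigma\le C$ and $\sigma\le k_0+1$, then for any frame of a matched set the error $e=g-\mathcal Ig$ satisfies
\[
|e|\le CH^\sigma\ \text{ on the cube},\qquad |e(X_1)-e(X_2)|\le C\delta(\sigma).
\]
In particular, $|\sum_iw_ig(X_i)|\le C\delta(\sigma)$.
\end{prop}

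\begin{proof}
Call a cube heavy if it has probability at least $H^d/2$. The other cubes carry at most half of the mass, so at least $H^{-d}/(2\bar f)$ cubes are heavy. Since $nH^d\asymp1$, each heavy cube has enough observations with probability at least $c$. By the bounded differences inequality, at least $cn$ of them do, with probability tending to one.

Now condition on the cube of every observation. In a heavy cube, the rescaled covariates are independent with density at most $2\bar f$. The first two share a subcube with probability at least $N^{-d}$, by the Cauchy--Schwarz inequality. The Vandermonde determinant is a nonzero polynomial, so for small $c_0$ all blocks are frames with probability at least $1/2$, independently of the pair. The cubes are conditionally independent, and Chebyshev's inequality gives $G\ge cnN^{-d}\ge cn^{2\varrho}$ with probability tending to one.

Subtracting a Taylor polynomial from $g$ does not change $e$. The remainder is $O(H^\sigma)$ on the cube. Its increment over the pair is $O\{(H/N)^\sigma\}$ if $\sigma\le1$, and $O(H^{\sigma-1}\cdot H/N)$ if $\sigma>1$. Its interpolant is $O(H^\sigma)$, with gradient $O(H^{\sigma-1})$. This proves the bounds on $e$. Finally, $\sum_iw_ig(X_i)=e(X_1)-e(X_2)$ for the first frame.
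\end{proof}

\paragraph{The estimating function.} For a matched set, with indices running over the core, define
\[
\psi(b)=W(b)\sum_iw_iY_ie^{-bA_i}\prod_{j\ne i}(1-Y_j).
\]
The weight $W(b)$ may depend on the exposures and covariates in the set, but not on the outcomes. Write $t_i=e^{r_0(X_i)}$ and $p_i=\expit\{\beta_0A_i+r_0(X_i)\}$, and let $\XX$ collect all covariates. Since $p_i=(1-p_i)t_ie^{\beta_0A_i}$,
\begin{equation}\label{mean}
\bar\psi(b):=\E\{\psi(b)\mid\XX\}
=\E\Big\{W(b)\prod_j(1-p_j)\sum_iw_it_ie^{(\beta_0-b)A_i}\,\Big|\,\XX\Big\}.
\end{equation}
At $b=\beta_0$ the last sum equals
\[
R=\sum_iw_it_i=O\{\delta(s)\},
\]
whatever the weight. We will choose $W$ to make the remaining factor small too.

Let $\Psi$ and $\bar\Psi$ be the averages of $\psi$ and $\bar\psi$ over the matched sets. Given $\XX$, the sets are independent. For our weights, $\psi$ and its first two derivatives are bounded on $\Bsc$. The supremum of a function is at most its absolute value at one point plus the integral of its absolute derivative. Hence
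\begin{equation}\label{noise}
\sup_{b\in\Bsc}\big\{|\Psi(b)-\bar\Psi(b)|+|\Psi'(b)-\bar\Psi'(b)|\big\}=O_p(G^{-1/2})=O_p(n^{-\varrho}).
\end{equation}

\section{Methods and minimax rates}

\subsection{Smooth control mean}

Take $J'=0$, $\varrho=\rcf$ and $W=\sum_iw_iA_i$. Let $\widetilde\beta$ minimize $|\Psi|$ over $\Bsc$. This is a matched-set analogue of Tan's equation.

\begin{theorem}\label{thm:con}
For every $K\ge2$, $d\ge1$ and $s,s'\in(0,\infty)$,
\[
n^{-\rcf-o(1)}\le\risk(\Pcon)\le Cn^{-\rcf},
\]
and $\widetilde\beta$ attains the upper bound. In particular, $\risk(\Pcon)=O(n^{-1/2})$ if and only if $s+s'\ge d/2$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Put $u=\beta_0-b$ and $R'=\sum_iw_im_0(X_i)=O\{\delta(s')\}$. Let the subscript $0$ denote conditioning on $Y=0$. Then (\ref{mean}) becomes
\[
\bar\psi(b)=\prod_j{\rm P}(Y=0\mid X_j)\Big\{R'\sum_iw_it_i\,\E_0(e^{uA}\mid X_i)+\sum_iw_i^2t_i\,{\rm Cov}_0(e^{uA},A\mid X_i)\Big\}.
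\]
The product lies in $[c,1]$, and the first term in braces is $RR'+O(|uR'|)$. Positivity gives ${\rm Var}_0(A\mid X_i)\ge c$, so the second term has the sign of $u$ and size at least $c|u|$. For large $n$, therefore,
\[
|\bar\Psi(\beta_0)|\le C\delta(s)\delta(s'),\qquad
|\bar\Psi(b)|\ge c|b-\beta_0|-C\delta(s)\delta(s'),\qquad
\bar\psi'(\beta_0)\le-c .
\]
Since $|\Psi(\widetilde\beta)|\le|\Psi(\beta_0)|$, (\ref{tune}) and (\ref{noise}) give $\widetilde\beta-\beta_0=O_p(n^{-\rcf})$.
\end{proof}

The lower bounds for this theorem and the next are proved in Section~\ref{sec:lower}.

\subsection{Smooth or known propensity score}

Now assume $\Bsc\subset(0,\infty)$. Negative effects are handled by changing the sign of $A$. Let $L=2\lfloor K/2\rfloor$. We set $L=\infty$ and $\rnc=1/2$ if $K=\infty$, and $\rcf=1/2$ if $s'=\infty$.

\begin{theorem}\label{thm:pro}
Let $\Bsc\subset(0,\infty)$, $2\le K\le\infty$, $d\ge1$, $s\in(0,\infty)$ and $s'\in(0,\infty]$.
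\begin{enumerate}
\item[(a)] $\risk(\Ppro)=O(n^{-1/2})$ if and only if $s+s'\ge d/2$ and $Ls\ge d/2$.
\item[(b)] If $K\le3$, or $s'=\infty$, or $s\ge\min(s',1)$, then $\risk(\Ppro)\le Cn^{-\min(\rcf,\rnc)}$.
\item[(c)] If $K$ is even or infinite, or if $s\le1$, then $\risk(\Ppro)\ge n^{-\min(\rcf,\rnc)-o(1)}$.
\end{enumerate}
\end{theorem}

In a $K$-arm trial with $s<d/(2L)$, the minimax exponent is thus
\[
\frac{2Ls}{d+2Ls}\quad(s\le1),\qquad\qquad\frac{L(s+1)}{d+2L}\quad(s>1,\ K\text{ even}).
\]
The upper bounds for trials extend to any known $\pi\ge\underline\pi$, however rough. Keeping observation $i$ with probability $\underline\pi/\pi(A_i\mid X_i)$ produces a trial with $\pi\equiv1$.

We now construct the weight. If $K=\infty$, let $L$ in the construction be any even integer greater than $\max\{2,d/(2s)\}$. For $b\in\Bsc$, put $z=e^{-bA}$ and $M_j(x)=\E(z^j\mid X=x)$, and define
\[
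P(z;x)=\det\begin{pmatrix}
1&z&\cdots&z^{L-1}\\
M_0&M_1&\cdots&M_{L-1}\\
\vdots&&&\vdots\\
M_{L-2}&M_{L-1}&\cdots&M_{2L-3}
\end{pmatrix},
\qquad
\Lambda(u;x)=\E\Big\{\frac{P(z;x)}{z+u}\,\Big|\,X=x\Big\}.
\]
The method rests on the fact that this one polynomial reproduces the value at $-u$ for all $u\ge0$ at once.

\begin{prop}\label{prop:poly}
Take all expectations given $X=x$. For $u\ge0$ and every polynomial $h$ of degree at most $L-1$,
\begin{equation}\label{reproduce}
\E\Big\{\frac{P(z;x)h(z)}{z+u}\Big\}=h(-u)\Lambda(u;x).
\end{equation}
Moreover $\Lambda>0$, and $\Lambda\ge c$ for $u$ in any fixed bounded interval. For $0<t\le e^B$,
\begin{equation}\label{signal}
\E\{P(z;x)(z+t)^{L-2}A\}=\frac1b\int_0^\infty(t-u)^{L-2}\Lambda(u;x)\,du\ \ge\ c .
\end{equation}
\end{prop}

\begin{proof}
For $j\le L-2$, the quantity $\E\{z^jP(z;x)\}$ is a determinant with two equal rows. So $P$ is orthogonal to all polynomials of degree at most $L-2$. The ratio $\{h(z)-h(-u)\}/(z+u)$ is such a polynomial, which proves (\ref{reproduce}).

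The matrix $(M_{i+j})_{0\le i,j\le L-1}$ has eigenvalues at least $c$. This is because $\pi\ge\underline\pi$, $\nu$ has at least $L$ support points, and $\Bsc$ is a compact subset of $(0,\infty)$. As an orthogonal polynomial, $P$ has all its zeros $\zeta_j$ in the convex hull of the range of $z$. Thus
\[
P(z;x)=\det(M_{i+j})_{0\le i,j\le L-2}\ \prod_{j=1}^{L-1}(\zeta_j-z).
\]
It follows that $P(-u;x)>0$ and $\E P^2\ge c$. Taking $h=P$ in (\ref{reproduce}) gives
\[
\Lambda(u;x)=\E\{P^2/(z+u)\}\big/P(-u;x),
\]
and hence the claims on $\Lambda$.

Finally, write
\[
bA=-\log z=\int_0^\infty\Big(\frac1{z+u}-\frac1{1+u}\Big)du .
\]
Multiply by $P(z;x)(z+t)^{L-2}$ and take expectations under the integral. The second term vanishes by orthogonality, and the first is given by (\ref{reproduce}). The resulting integrand is nonnegative because $L$ is even, and (\ref{signal}) follows.
\end{proof}

Take $J'=(J+2)(L-1)$, and assign $L-1$ spare frames to each core index $i$. Define $\widehat P_i(z;x)$ by estimating each of the $L-1$ moment rows of the determinant from its own frame. That is, replace $M_j(x)$ by $\sum_l\lambda_l(x)e^{-jbA_l}$, summed over that frame. In a trial, use $\widehat P_i=P$, which is known. With $z_i=e^{-bA_i}$, set
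\begin{equation}\label{weight}
W(b)=\Big(\sum_iw_iz_i\Big)^{L-1}\
\frac{\widehat P_1(z_1;X_1)\widehat P_2(z_2;X_2)+\widehat P_2(z_1;X_1)\widehat P_1(z_2;X_2)}{2z_1z_2}\
\prod_{i\ge3}\frac{\widehat P_i(z_i;X_i)}{z_i}.
\end{equation}
Take $\varrho=\min(\rcf,\rnc)$. Let $\widehat\beta$ minimize $|\Psi(b)|$ over $b\in\Bsc$ with $|b-\widetilde\beta|\le1/\log n$. Here $\widetilde\beta$ is the estimator of Theorem~\ref{thm:con}, run with $\min(s,s')$ in place of $s'$. For $K\le3$ we simply take $\widehat\beta=\widetilde\beta$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:pro}]
In $\Ppro$,
\[
m_0(x)=\frac{\int a\,\expit\{-\beta_0a-r_0(x)\}\,\pi(a\mid x)\,d\nu(a)}{\int\expit\{-\beta_0a-r_0(x)\}\,\pi(a\mid x)\,d\nu(a)} .
\]
So $\|m_0\|_{\min(s,s')}\le C$, and positivity holds among controls. By Theorem~\ref{thm:con}, $\widetilde\beta$ converges at a polynomial rate. When $L=2$, its exponent is either $\rcf$ or $\rnc$, which settles $K\le3$. Assume from now on that $L\ge4$.

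\emph{Bias.} The determinant is linear in each row, and the frames are independent given $\XX$. So $\bar P_i=\E(\widehat P_i\mid\XX)$ is the determinant with each moment replaced by an interpolant. The error $e_i=\bar P_i-P$ is a sum of products, each containing at least one interpolation error. Proposition~\ref{prop:sets} therefore gives, for $z$ in a bounded set,
\begin{equation}\label{perr}
|e_i|\le CH^{s'},\qquad|e_i(z;X_1)-e_i(z;X_2)|\le C\delta(s').
\end{equation}

At $b=\beta_0$ we have $1-p_i=z_i/(t_i+z_i)$. By (\ref{mean}), $\bar\psi(\beta_0)=RV$, where
\[
V=\int\Big(\sum_iw_iz_i\Big)^{L-1}\,\bar\Pi\,\prod_i\frac{\pi(a_i\mid X_i)}{t_i+z_i}\,d\nu(a_i)
\]
and $\bar\Pi$ is the product of the $\bar P_i$, symmetrized as in (\ref{weight}). Let $V_0$ be the same integral with $\prod_iP(z_i;X_i)$ in place of $\bar\Pi$. Applying (\ref{reproduce}) in each variable yields
\begin{equation}\label{power}
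RV_0=-R^L\prod_i\Lambda(t_i;X_i).
\end{equation}
In a trial, $V=V_0$. Otherwise $V-V_0=\int(\sum_iw_iz_i)^{L-1}\mathcal E\,\prod_id\nu(a_i)$, where
\[
\mathcal E=\Big\{\bar\Pi-\prod_iP(z_i;X_i)\Big\}\prod_i\frac{\pi(a_i\mid X_i)}{t_i+z_i}.
\]
This is a sum of products of bounded factors, and each product contains some $e_i$. We make two replacements in the integral.
\begin{itemize}
\item Replace $\sum_iw_iz_i$ by $z_1-z_2$. This costs $O(H^{s'}/N)=O\{\delta(s')\}$.
\item Replace $X_2$ by $X_1$ in $\mathcal E$. The errors $e_i$ change as in (\ref{perr}), $P$ and $\pi$ change by $O\{(H/N)^{\bar s'}\}$, and $t_2$ changes by $O\{(H/N)^{\bar s}\}$. This costs $O\{\delta(s')+H^{s'}(H/N)^{\bar s}\}$.
\end{itemize}
Afterwards $\mathcal E$ is symmetric in $(a_1,a_2)$ and $(z_1-z_2)^{L-1}$ is antisymmetric, so the integral is zero. Hence
\begin{equation}\label{bias}
|\bar\psi(\beta_0)|\le C\big\{\delta(s)^L+\delta(s)\delta(s')+\delta(s)H^{s'}(H/N)^{\bar s}\big\}.
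\end{equation}
The last two terms are absent in a trial. The third is at most the second if $\bar s\ge\bar s'$. It is also at most the second if $N=1$, which is the case when $\rcf=\rnc=1/2$. So in (b), and under the conditions of (a), (\ref{tune}) gives $|\bar\Psi(\beta_0)|\le Cn^{-\varrho}$.

\emph{Slope.} Differentiate (\ref{mean}) at $\beta_0$. The term containing $W'$ is multiplied by $R=o(1)$, so
\begin{equation}\label{slope}
\bar\psi'(\beta_0)=-\E\Big\{W(\beta_0)\prod_j(1-p_j)\sum_iw_it_iA_i\,\Big|\,\XX\Big\}+o(1).
\end{equation}
At a further cost of $o(1)$, replace each $\bar P_i$ by $P$, and evaluate $P$, $\pi$ and $t=e^{r_0}$ at the single point $x=X_1$. In the $i$th term, integrate out the other core exposures by (\ref{reproduce}). Since $\sum_{j\ne i}w_j=-w_i$, this turns $\sum_jw_jz_j$ into $w_i(z_i+t)$. Therefore
\[
\bar\psi'(\beta_0)=-t\,\Lambda(t;x)^{J+1}\Big(\sum_iw_i^L\Big)\,\E\{P(z;x)(z+t)^{L-2}A\mid X=x\}+o(1)\le-c,
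\]
by Proposition~\ref{prop:poly} and $\sum_iw_i^L\ge2$.

By (\ref{noise}) and the boundedness of $\Psi''$, with probability tending to one we have $\Psi'\le-c/2$ on a fixed neighborhood of $\beta_0$ in $\Bsc$. Also with probability tending to one, the search window contains $\beta_0$ and lies in that neighborhood. Then $|\widehat\beta-\beta_0|\le C|\Psi(\beta_0)|=O_p(n^{-\varrho})$.
\end{proof}

\begin{remark}
Suppose $\beta_0$ is interior to $\Bsc$ and the root-$n$ conditions of either theorem hold strictly. Then the corresponding estimator, written $\widehat\beta$, satisfies
\[
\frac{\sqrt G\,|\Psi'(\widehat\beta)|\,(\widehat\beta-\beta_0)}{\{G^{-1}\sum\psi(\widehat\beta)^2\}^{1/2}}\ \Rightarrow\ \mathcal N(0,1),
\]
where the sum is over the matched sets. Indeed, given $\XX$, the terms $\psi(\beta_0)$ are independent and bounded, with means $o(n^{-1/2})$. Their variances are at least $c\,\E(W^2\mid\XX)$, as one sees by comparing the events that all core outcomes are zero and that only $Y_1=1$. This is at least $c$, by (\ref{slope}), which holds for both weights, and $\bar\psi'(\beta_0)\le-c$. Lindeberg's theorem and a Taylor expansion give the limit.
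\end{remark}

\subsection{Lower bounds}\label{sec:lower}

All the lower bounds come from one principle. Suppose that a derivative of the likelihood in $b$ is a combination of derivatives in the nuisance values. A change in $b$ can then be imitated by perturbing the nuisance functions separately at each observed point. Smooth functions can do this by interpolation, except when points are very close. The interpolant depends on where the points are, and we encode that dependence in the unknown covariate density.

Say that a function $\ell(x;x_1,\dots,x_k)$, with all arguments in $[0,1]^d$, has \emph{$\sigma$-cost} at most $M$ if
\[
\ell(x;x_1,\dots,x_k)=\int g_\xi(x)\prod_{i=1}^kf_{\xi,i}(x_i)\,\Gamma(d\xi)
\]
for real functions with $\|g_\xi\|_\sigma\le1$ and $\|f_{\xi,i}\|_\infty\le1$, and a signed measure $\Gamma$ of total variation at most $M$.

\begin{prop}\label{prop:lagrange}
Fix $k\ge1$ and $\sigma>0$. For every $N\ge1$ there is an $\ell$ of $\sigma$-cost at most $CN^{\bar\sigma}\log^k(2N)$ with $|\ell(x_i;x_1,\dots,x_k)|\le1$ for all $i$, and
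\[
\ell(x_i;x_1,\dots,x_k)=\mathbf 1\{i=1\},\qquad i=1,\dots,k,
\]
outside a set of configurations of measure at most $CN^{-d}\log^k(2N)$. This set is empty if $k=1$.
\end{prop}

\begin{proof}
For $k=1$ take $\ell\equiv1$. Below we use complex exponentials. Passing to real and imaginary parts changes costs only by a constant factor.

For $\sigma\le1$, take $\ell=\phi\{N(x-x_1)\}$, where $0\le\phi\le1$ is smooth, is supported in the unit ball, and has $\phi(0)=1$. Fourier inversion and $\|e^{iN\xi\cdot x}\|_\sigma\le C(1+N|\xi|)^\sigma$ bound the cost by $CN^\sigma$. The identity can fail only if $|x_j-x_1|<1/N$ for some $j\ge2$.

For $\sigma>1$, choose a smooth $\phi\ge0$, compactly supported away from the origin, with $\sum_{l\ge0}\phi(2^ly)=1$ for $0<|y|\le\sqrt d$. Put
\[
\chi=\sum_{l_2+\dots+l_k\le\log_2N}\ \prod_{j=2}^k\phi\{2^{l_j}(x_1-x_j)\},
\qquad
\ell=\chi\prod_{j=2}^k\frac{(x-x_j)\cdot(x_1-x_j)}{|x_1-x_j|^2},
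\]
with $\ell=0$ where $\chi=0$. Then $0\le\chi\le1$ and $\ell(x_i;x_1,\dots,x_k)=\chi\mathbf 1\{i=1\}$.

For each coordinate $e$, the function $\phi(2^ly)y_e/|y|^2$ is $2^l$ times a dilate of a fixed smooth function with compact support. Its Fourier transform therefore has $L^1$ norm at most $C2^l$. Expand the inner products and apply Fourier inversion in each $x_1-x_j$. The remaining factors are monomials of bounded degree, so the term indexed by $(l_2,\dots,l_k)$ costs at most $C2^{\sum l_j}\le CN$. There are at most $C\log^k(2N)$ terms.

Finally, $\chi<1$ requires $|x_1-x_j|\le C2^{-l_j}$ for all $j\ge2$, for some indices with $\sum l_j>\log_2N$. Summing $C2^{-d\sum l_j}$ over these indices bounds the measure of the exceptional set.
\end{proof}

Next, let $p_b(o\mid v)$, $v\in\mathbb R^q$, be densities for $o=(a,y)$ with respect to $\nu$ times counting measure. Assume that near a point $(b_0,v^*)$ they are bounded away from zero, have bounded derivatives of every order in $(b,v)$, and satisfy
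\begin{equation}\label{pde}
\partial_bp_b(o\mid v)=\sum_\alpha c_\alpha(b,v)\,\partial_v^\alpha p_b(o\mid v).
\end{equation}
The sum is over finitely many nonzero multi-indices, and the coefficients are continuous and bounded. Fix $s_1,\dots,s_q>0$ and a small $\epsilon_0>0$. Let $\mathcal Q_b$ consist of the laws under which $X$ has density at most $\bar f$ and $(A,Y)$ has conditional density $p_b\{\cdot\mid v(X)\}$, where $\|v_l-v_l^*\|_{s_l}\le\epsilon_0$ for all $l$. The scales $H$ and $N$ are now chosen afresh.

\begin{prop}\label{prop:lower}
Fix $\theta>0$. Let $H$, $N$ and $\Delta\downarrow0$ be sequences such that $1/H$ is an integer, $n^{-2}\le H^d\le Cn^{-1-\theta}$ and $1\le N\le n$. Suppose that
\begin{align}
\Delta\,|c_\alpha(b,v)|&\le Cn^{-\theta}\prod_l\big(H^{s_l}N^{-\bar s_l}\big)^{\alpha_l}
\quad\text{whenever }|b-b_0|\le\Delta\text{ and all }|v_l-v_l^*|\le H^{s_l},\label{condA}\\
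n^2H^dN^{-d}\Delta^2&\le Cn^{-\theta}.\label{condB}
\end{align}
Then, for large $n$, no estimator is within $\Delta/3$ of $b$ with probability at least $3/4$ under every law in $\mathcal Q_b$, for both $b=b_0$ and $b=b_1:=b_0+\Delta$.
\end{prop}

\begin{proof}
Put $\mu=4nH^d$, and fix integers $D>1/\theta$ and $j_*\ge9/\theta$. Choose $0<\epsilon<1/2$ so small that
\[
(1-\epsilon)(1-2\epsilon)^d\ge\max\{1/2,\ (1+\epsilon)/\bar f\}.
\]
We first work in one cube, rescaled to unit size, with covariates confined to $U=[\epsilon,1-\epsilon]^d$. For $0\le j\le j_*$, let $\Theta_j$ be the set of pairs $\vartheta=(f,v)$ with
\[
f:U\to[1-\epsilon,1+\epsilon]\ \text{measurable},\qquad v_l=v_l^*+H^{s_l}g_l,\qquad\|g_l\|_{s_l}\le j\tau .
\]
Here $\tau\le1/j_*$ is a small constant, fixed in Step 3. Define
\[
\Phi_{b,k}(\vartheta)=\prod_{i=1}^kf(x_i)\,p_b\{o_i\mid v(x_i)\}.
\]
Regard $\Phi_b=(\Phi_{b,1},\dots,\Phi_{b,D})$ as an element of the Hilbert space of $D$-tuples of symmetric functions with squared norm $\sum_k\mu^k\|\cdot\|_2^2$.

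A linear functional of norm one takes the form
\[
F_b(\vartheta)=\sum_{k=1}^D\langle T_k,\Phi_{b,k}(\vartheta)\rangle,\qquad T_k\text{ symmetric},\quad\|T_k\|_2\le\mu^{k/2}.
\]
Fix such a functional. Let $\omega_j$ be the supremum over $b\in[b_0,b_1]$ of the oscillation of $F_b$ on $\Theta_j$. Clearly $\omega_j\le C$.

\emph{Step 1: the oscillation controls the derivative in $b$.} We show that for large $n$, $j<j_*$, $\vartheta\in\Theta_j$ and $b\in[b_0,b_1]$,
\begin{equation}\label{sens}
\Delta\,|\partial_bF_b(\vartheta)|\le n^{-\theta/2}\omega_{j+1}+\eta,
\qquad\eta=C\Delta\mu N^{-d/2}\log^Dn+n^{-4}.
\end{equation}
For functions $f_i$ with $\|f_i\|_\infty\le1$, define
\[
\mathcal G(v)=\Big\langle T_k,\ \prod_if_i(x_i)\,p_b\{o_i\mid v(x_i)\}\Big\rangle .
\]
Take $v$ as in $\Theta_{j+1}$. The polynomial $y\mapsto F_b(y_0+\sum_{i\ge1}y_if_i,\,v)$ has degree at most $D$, and its oscillation on a fixed neighborhood of $(1,0,\dots,0)$ is at most $\omega_{j+1}$. Its nonconstant coefficients are therefore $O(\omega_{j+1})$. The coefficient of $y_1\cdots y_k$ is $k!\,\mathcal G(v)$, so $|\mathcal G(v)|\le C\omega_{j+1}$.

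Now take $v$ as in $\Theta_j$. List the derivatives in $\partial^\alpha_v$ as $l(1),\dots,l(|\alpha|)$. For each $e\le|\alpha|$, add $y_eH^{s_{l(e)}}g^{(e)}$ to coordinate $l(e)$ of $v$, where $\|g^{(e)}\|_{s_{l(e)}}\le1$. As a function of $y$ on the set $\sum|y_e|\le\tau$, $\mathcal G$ is bounded by $C\omega_{j+1}$. Its derivatives of a large fixed order $M$ are $O(H^{M\min_ls_l})=O(n^{-4})$. Hence its Taylor polynomial of degree $M-1$, and each coefficient of that polynomial, is $O(\omega_{j+1}+n^{-4})$. The coefficient of $y_1\cdots y_{|\alpha|}$ gives
\begin{equation}\label{jet}
\Big|\Big\langle T_k,\ \prod_if_i(x_i)\cdot\prod_e\Big(\sum_ig^{(e)}(x_i)\,\partial_{l(e),i}\Big)\prod_ip_b\{o_i\mid v(x_i)\}\Big\rangle\Big|
\le\frac{C(\omega_{j+1}+n^{-4})}{\prod_lH^{s_l\alpha_l}},
\end{equation}
where $\partial_{l,i}$ differentiates the $i$th factor in $v_l$.

The expression in (\ref{jet}) is linear in each $g^{(e)}$. Replace each $g^{(e)}$ by the function $\ell$ of Proposition~\ref{prop:lagrange} with $\sigma=s_{l(e)}$, and integrate (\ref{jet}) over their representations. In doing so, absorb the factors $f_{\xi,i}(x_i)$, $f(x_i)$ and $c_\alpha\{b,v(x_1)\}$ into the $f_i$. The bound is multiplied by at most $C\sup|c_\alpha|\prod_lN^{\bar s_l\alpha_l}\log^Cn$.

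Outside the exceptional sets, the differential operator has now become $\partial_v^\alpha$ acting on the first factor alone. On those sets the resulting function is bounded. By the Cauchy--Schwarz inequality, they contribute at most $C\mu N^{-d/2}\log^Dn$ when $k\ge2$, and nothing when $k=1$. Finally, by the symmetry of $T_k$,
\[
\partial_bF_b=\sum_kk\,\Big\langle T_k,\ \prod_if(x_i)\cdot\partial_bp_b\{o_1\mid v(x_1)\}\prod_{i\ge2}p_b\{o_i\mid v(x_i)\}\Big\rangle .
\]
Substituting (\ref{pde}) and using (\ref{condA}) proves (\ref{sens}).

\emph{Step 2: the convex hulls nearly meet.} Put $\gamma=n^{-\theta/2}$ and $E_j=\gamma\omega_{j+1}+\eta$. By (\ref{sens}), $|F_b-F_{b'}|\le E_j$ on $\Theta_j$ for $b,b'\in[b_0,b_1]$. So the oscillation of $F_{b_0}$ on $\Theta_j$ is at least $\omega_j-2E_j$. For every $j<j_*$, it follows that
\[
\mathfrak d:=\inf_{\Theta_{j_*}}F_{b_1}-\sup_{\Theta_{j_*}}F_{b_0}
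\ \le\ \inf_{\Theta_j}F_{b_1}-\sup_{\Theta_j}F_{b_0}
\ \le\ 3\gamma\omega_{j+1}+3\eta-\omega_j .
\]
If $\mathfrak d>3\eta$, then $\omega_j\le3\gamma\omega_{j+1}$ for all $j<j_*$, and
\[
\mathfrak d-3\eta\le3\gamma\omega_1\le(3\gamma)^{j_*}\omega_{j_*}\le n^{-4}.
\]
Thus $\mathfrak d\le4\eta$ for every functional of norm one. By the separation theorem, there are finitely supported probability measures $\Pi_0,\Pi_1$ on $\Theta_{j_*}$ with
\begin{equation}\label{close}
\Big\|\int\Phi_{b_0}\,d\Pi_0-\int\Phi_{b_1}\,d\Pi_1\Big\|\le5\eta .
\end{equation}

\emph{Step 3: from one cube to the sample.} Under hypothesis $i\in\{0,1\}$, draw $\vartheta$ independently in each of the $H^{-d}$ cubes, from the law proportional to $\exp(\mu\int f)\,\Pi_i(d\vartheta)$. Set $f=0$ outside the copies of $U$. Multiply each $g_l$ by a fixed smooth cutoff that equals one on $U$ and vanishes near the boundary of the cube. The glued functions satisfy $\|v_l-v_l^*\|_{s_l}\le Cj_*\tau$, and we choose $\tau$ so that this is at most $\epsilon_0$.

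Observe a Poisson process with intensity $4nf(x)\,p_{b_i}\{o\mid v(x)\}$. The exponential tilt cancels the Poisson factor $\exp(-\mu\int f)$. The mixture law in one cube is therefore the normalization of a measure $\mathcal M_i$ that gives mass one to the empty configuration and has density
\[
\frac{\mu^k}{k!}\int\Phi_{b_i,k}\,d\Pi_i
\]
on configurations of $k\ge1$ points. Since $c^k\le\Phi_{b,k}\le C^k$, (\ref{close}) bounds the squared Hellinger distance between $\mathcal M_0$ and $\mathcal M_1$ by $C(\eta^2+\mu^{D+1})$. Both measures have mass at least one, so normalizing them at most doubles the distance. Over all cubes, the squared distance is at most
\[
CH^{-d}(\eta^2+\mu^{D+1})\le C\big(n^2H^dN^{-d}\Delta^2\log^{2D}n+n^{-6}+n\mu^D\big),
\]
which tends to zero by (\ref{condB}) and the choice of $D$.

Given $(f,v)$, the number of points is Poisson with mean at least $2n$, so it exceeds $n$ with probability tending to one. A random selection of $n$ points is then an independent sample with covariate density $f/\int f\le\bar f$, and its law belongs to $\mathcal Q_{b_i}$. An estimator with the stated accuracy would test the two mixtures with total error at most $1/2+o(1)$. This contradicts the Hellinger bound.
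\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:con} and~\ref{thm:pro}]
The bound $\risk\ge cn^{-1/2}$ follows from Le Cam's two-point method with the nuisance functions held fixed. For the other bounds, let $b_0$ be the midpoint of $\Bsc$. In each family below, $r_0$ is the first coordinate of $v$. By the choice of $B$ and $\underline\pi$, the family lies in the relevant class when $\epsilon_0$ is small.

We use one choice of scales repeatedly. Let $S<d/2$, $T>0$ and $\rho=\rho(S,T)$. For small $\theta$, set
\begin{equation}\label{scales}
1/H=\lceil n^{(1+\theta)/d}\rceil,\qquad N=n^{(1-2\rho)/d},\qquad
\Delta=n^{-\theta}H^SN^{-T}\asymp n^{-\rho-\theta(1+S/d)} .
\end{equation}
Then (\ref{condB}) holds. If (\ref{condA}) holds as well for all small $\theta$, Proposition~\ref{prop:lower} gives $\risk\ge n^{-\rho-o(1)}$.

\emph{Confounding.} Let $s+s'<d/2$, and take $q=2$, $(s_1,s_2)=(s,s')$ and $v^*=0$. For $\Pcon$, use
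\[
p_b(a,y\mid v)=e^{y(ba+v_1)+v_2a}/Z(b,v),
\]
for which $m_0$ is a smooth function of $v_2$. Both the numerator and $Z$ satisfy $\partial_b=\partial_1\partial_2$. Therefore
\[
\partial_bp=\partial_1\partial_2p+(\partial_2\log Z)\,\partial_1p+(\partial_1\log Z)\,\partial_2p .
\]
For $\Ppro$, use
\[
p_b(a,y\mid v)=\frac{e^{v_2a}}{Z(v_2)}\cdot\frac{e^{y(ba+v_1)}}{1+e^{ba+v_1}},
\qquad\text{so that}\qquad
\partial_bp=\partial_1\partial_2p+(\log Z)'\,\partial_1p .
\]
In both cases (\ref{condA}) holds under (\ref{scales}) with $S=s+s'$ and $T=\bar s+\bar s'$. This gives the exponent $\rcf$ and completes Theorem~\ref{thm:con}.

\emph{Non-collapsibility.} Let $K<\infty$ and $Ls<d/2$. Take $q=1$, $s_1=s$ and
\[
p_b(a,y\mid v)=e^{y(ba+v)}/(1+e^{ba+v}),
\]
which is a randomized trial. By induction, $\expit^{(j)}=\expit'\cdot Q_{j-1}(\expit)$ for a polynomial $Q_{j-1}$ of degree exactly $j-1$. So (\ref{pde}), with $\alpha=1,\dots,K$, is equivalent to
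\[
\frac{{\rm logit}(x)-v}{b}=\sum_{j=1}^Kc_j(b,v)\,Q_{j-1}(x)\qquad\text{at the $K$ points }x=\expit(ba+v).
\]
These points are distinct, so there is a unique solution, and it is smooth in $(b,v)$. If $K$ is even, take $v^*=0$ and use (\ref{scales}) with $S=Ls$ and $T=L\bar s$. This gives the exponent $\rnc$.

If $K$ is odd, then $c_K$ is a nonzero multiple of the divided difference of order $K-1$ of the logit function at those points. The derivative
\[
{\rm logit}^{(K-1)}(x)=(K-2)!\,\{(1-x)^{1-K}-x^{1-K}\}
\]
has the sign of $x-1/2$. So $c_K(b_0,\cdot)$ vanishes at some $v^*\in[-b_0a_*,b_0a_*]$, and we use this $v^*$. Take
\[
N=1,\qquad1/H=\lceil n^{2/(d+2Ls)}\rceil,\qquad\Delta=n^{-\theta}H^{Ls}.
\]
On the range in (\ref{condA}) we have $|c_K|\le CH^s$. Since $K=L+1$, (\ref{condA}) holds for $\alpha=K$, and it clearly holds for $\alpha\le L$. Condition (\ref{condB}) holds, and $H^d\le n^{-1-\theta}$ for small $\theta$ because $Ls<d/2$. Hence
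\[
\risk(\Ppro)\ge n^{-2Ls/(d+2Ls)-o(1)} .
\]
This exponent is less than $1/2$, and it equals $\rnc$ when $s\le1$. Together with the confounding bound, this proves part (c) and the necessity in part (a).
\end{proof}

\section{Conclusion}

For a bounded exposure with positivity and a covariate density bounded above, we have found the exact H\"older conditions for root-$n$ estimation in model (\ref{model}). With a smooth control mean, only the sum $s+s'$ matters. With a smooth or known propensity score, and an effect bounded away from zero, non-collapsibility adds the requirement $s\ge d/(4\lfloor K/2\rfloor)$. This requirement disappears for a continuous exposure, where the ordinary propensity score gives the same threshold as the control mean.

Below the threshold, our bounds agree up to a factor $n^{o(1)}$, except in two cases that we leave open. The first is odd $K$ with $s>1$; in a trial, the exponent then lies between $\rho(Ls,L)$ and $\rho(Ls,Ls)$. The second is an observational study with $K\ge4$ and $s<\min(s',1)$, where the third term of (\ref{bias}) may dominate.

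The least favorable covariate densities vanish on thin margins, so we have not proved the lower bounds for densities bounded away from zero. The gain from additional arms relies on the log odds being linear in the dose, and our constants deteriorate as $\beta_0$ approaches zero. Finally, the estimators are designed for rates and use only part of the sample. We make no claim about their efficiency.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aronow, P.~M. and Lopatto, P. (2026). On rates attainable under random design: a negative answer to a problem of Robins. Preprint.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

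Chen, H.~Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics}, 63, 413--421.

Dobriban, E., Mukherjee, R., Robins, J.~M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint.

Honor\'e, B.~E. and Powell, J.~L. (2005). Pairwise difference estimators for nonlinear models. In \emph{Identification and Inference for Econometric Models}. Cambridge University Press.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

Liu, M. (2020). A note on debiased/double machine learning logistic partially linear model. arXiv preprint.

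Liu, M., Zhang, Y. and Zhou, D. (2021). Double/debiased machine learning for logistic partially linear model. \emph{The Econometrics Journal}, 24, 559--588.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{International Conference on Machine Learning}.

Robins, J.~M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Robins, J.~M. and Rotnitzky, A. (2001). Comment on the Bickel and Kwon article. \emph{Statistica Sinica}, 11, 920--936.

Robins, J.~M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

Severini, T.~A. and Staniswalis, J.~G. (1994). Quasi-likelihood estimation in semiparametric models. \emph{Journal of the American Statistical Association}, 89, 501--511.

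Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48, 3589--3618.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

Tchetgen Tchetgen, E.~J., Robins, J.~M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97, 171--180.

Vansteelandt, S. and Dukes, O. (2022). Assumption-lean inference for generalised linear model parameters. \emph{Journal of the Royal Statistical Society, Series B}, 84, 657--685.

Wang, L., Brown, L.~D. and Cai, T.~T. (2011). A difference based approach to the semiparametric partial linear model. \emph{Electronic Journal of Statistics}, 5, 619--641.

\endgroup

\end{document}
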